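# A Convergence Criterion without Angle Conditions for the Hellan–Herrmann–Johnson Mixed Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hellan–Herrmann–Johnson (HHJ) method of degree $r\ge1$ for a clamped Kirchhoff plate on a simply connected polygon is studied on triangulations with arbitrary angles. It is shown that, as the mesh size tends to zero, the bending moments converge in $L^2$ for every square integrable load if and only if the Lagrange elements of degree $r$ on the same meshes approximate every function in $H^1$. Sufficiency is proved for a variable Poisson ratio $\nu$. Necessity is proved for each constant $\nu$, except $\nu=1/r$ when $r$ is odd. For loads in $H^r$, the moment error is equivalent, up to a data term, to the best Lagrange approximation error of a potential. For constant $\nu$ the criterion also applies to the Morley element. The main tools are a source transfer that is stable on every triangulation and a commutator argument based on the exact sequence of the method.

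**Key words.** Kirchhoff plates, Hellan–Herrmann–Johnson mixed method, exact sequence, degenerate triangulations, Morley element

## 1. Introduction

We consider the Hellan–Herrmann–Johnson (HHJ) mixed method (cf. [10, 11, 14]) for the clamped Kirchhoff plate, and ask on which sequences of triangulations it converges.

For Lagrange elements, the maximum angle condition is sufficient for convergence [4, 13], and so is the circumradius condition in the linear case [15]. Neither is necessary, since by Céa's lemma a good mesh may be refined arbitrarily without loss [9]. Some restriction is needed, because bands of flat triangles can destroy convergence [4, 18, 21]. For mixed and nonconforming methods, refining a mesh is not obviously harmless. The Raviart–Thomas and Crouzeix–Raviart elements are analyzed under the maximum angle condition in [1] and under the circumradius condition in [16], and examples of divergence are given in [22]. The Morley element is analyzed under the maximum angle condition in [20] and under a semi-regularity condition in [12]. The analyses of the HHJ method known to us, from [5] to the recent [19], assume shape regularity.

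Our question comes from the multigrid method of Chen, Hu and Huang [7], which rests on the exact sequence

$$\overline{P}_1\ \xrightarrow{\ \subset\ }\ \mathcal S_h\ \xrightarrow{\ \nabla^s\times\ }\ \mathcal V_h\ \xrightarrow{\ (\operatorname{div}\operatorname{div})_h\ }\ \mathcal P_h\ \longrightarrow\ 0. \tag{1.1}$$

Here $\mathcal V_h$ is the moment space, and $\mathcal S_h$ and $\mathcal P_h$ are Lagrange spaces. As in Krendl, Rafetseder and Zulehner [17], the plate problem is thereby reduced to second order problems posed in Lagrange spaces. Since (1.1) is exact on every triangulation, one may ask whether the HHJ method tolerates exactly the same meshes as the Lagrange elements from which it is built.

The reduction does not answer this. It transfers the source by interpolating a tensor $w_hI$ into $\mathcal V_h$, and this interpolation blows up on flat triangles. The usual inf-sup condition in $H^1$ fails as well (Remark 4.2). In the opposite direction, the load problem sees only moments that are orthogonal to $\nabla^s\times\mathcal S_h$, so its convergence says nothing obvious about $\mathcal S_h$.

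We show that the answer is nevertheless yes. Let $\Omega$ be a simply connected polygon and $\mathcal L_h$ the Lagrange space of degree $r$. For any sequence of triangulations with $h\to0$,

$$\|\sigma-\sigma_h\|_0\to0\quad\forall f\in L^2(\Omega)\qquad\Longleftrightarrow\qquad\inf_{v_h\in\mathcal L_h}\|v-v_h\|_1\to0\quad\forall v\in H^1(\Omega). \tag{1.2}$$

The implication from right to left holds for every measurable Poisson ratio $0\le\nu\le\frac12$. The converse is proved for constant $\nu$ in this range, provided $r\nu\ne1$ when $r$ is odd. In particular, no constant $\nu$ is excluded for $r=1$ or for even $r$. For $f\in H^r(\Omega)$ we also obtain a two-sided error estimate whose constants do not depend on the mesh. As far as we know, no necessary and sufficient condition on the meshes has been published for the HHJ or the Morley method.

For sufficiency, we build an equilibrated discrete moment from three Raviart–Thomas fields. They are combined so that the part on which the interpolation would blow up is skew-symmetric and drops out. For necessity, we show that the derivatives of order $r+1$ which a mesh sequence can reproduce form a module over the polynomials, and then take commutators with the plate operator.

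Section 2 recalls the method and its exact sequence. The source transfer is constructed in Section 3. Section 4 contains the error estimate, the proof of (1.2), and examples.

## 2. The Mixed Method and Its Exact Sequence

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon containing the origin, and let $f\in L^2(\Omega)$. The deflection $u\in H_0^2(\Omega)$ and the moment $\sigma$ satisfy

$$\mathcal C\sigma=-\nabla^2u,\qquad \operatorname{div}\operatorname{div}\sigma=-f,\qquad\text{where}\quad \mathcal C^{-1}\tau=(1-\nu)\tau+\nu(\operatorname{tr}\tau)I. \tag{2.1}$$

We assume $\nu\in L^\infty(\Omega)$ and $0\le\nu\le\frac12$, so the eigenvalues of $\mathcal C$ lie in $[\frac23,2]$.

### 2.1. The HHJ method

Let $\mathcal T_h$ be any conforming triangulation of $\Omega$. Set $h_K=\operatorname{diam}K$ and $h=\max h_K$, and fix $r\ge1$. The constants hidden in $\lesssim$ and $\eqsim$ depend only on $\Omega$ and $r$.

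We write $\mathbb S$ for the symmetric $2\times2$ matrices, $P_k$ for the polynomials of degree at most $k$ (with $P_k=\{0\}$ for $k<0$), and $\|\cdot\|_k$ for the norm of $H^k(\Omega)$. The $L^2$ projection onto piecewise $P_k$ is $Q_k$, and $Q:=Q_{r-1}$. For $t,p\in\mathbb R^2$ and a scalar function $v$, set

$$t^\perp=(t_2,-t_1)^T,\qquad \partial_t=t\cdot\nabla,\qquad \operatorname{curl}v=(\nabla v)^\perp,\qquad x\times p=x_1p_2-x_2p_1 .$$

Thus $t^\perp\cdot\operatorname{curl}v=\partial_tv$. Differential operators act row-wise, and $\nabla^s\times\phi=\operatorname{sym}\operatorname{curl}\phi$.

Let $\mathcal V$ consist of the piecewise $H^1$ symmetric tensors for which $M_n(\tau)=n^T\tau n$ is continuous across interior edges. Let $\mathcal P$ consist of the piecewise $H^2$ functions in $H^1_0(\Omega)$. The finite element spaces are

$$\mathcal L_h=\{v\in H^1(\Omega):v|_K\in P_r\},\qquad \mathcal S_h=\mathcal L_h^2,\qquad \mathcal P_h=\mathcal L_h\cap H_0^1(\Omega),$$

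$$\mathcal V_h=\{\tau\in\mathcal V:\tau|_K\in P_{r-1}(K;\mathbb S)\}.$$

With

$$a(\sigma,\tau)=(\mathcal C\sigma,\tau),\qquad b(\tau,v)=\sum_K\big[(\tau,\nabla^2v)_K-(M_n(\tau),\partial_nv)_{\partial K}\big],$$

the HHJ solution $(\sigma_h,u_h)\in\mathcal V_h\times\mathcal P_h$ is defined by

$$a(\sigma_h,\tau)+b(\tau,u_h)=0\quad\forall\tau\in\mathcal V_h,\qquad b(\sigma_h,v)=-(f,v)\quad\forall v\in\mathcal P_h. \tag{2.2}$$

The interpolant $\Pi_h:\mathcal V\to\mathcal V_h$ preserves the moments of $M_n(\tau)$ against $P_{r-1}(e)$ on edges and of $\tau$ against $P_{r-2}(K;\mathbb S)$. The interpolant $I_h$ into $\mathcal L_h$ preserves vertex values and the moments against $P_{r-2}(e)$ and $P_{r-3}(K)$.

We shall often map a fixed triangle $\hat K$ of area $\frac12$ onto $K$ by $x=A\hat x+x_0$. Then $|A|\lesssim h_K$ and $|A^{-1}|\lesssim h_K/|K|$. Scalars, vectors and matrices are transformed by

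$$v=\hat v,\qquad q=A\hat q,\qquad T=A\hat TA^T. \tag{2.3}$$

These rules commute with $\operatorname{div}$, $\operatorname{sym}$, $Q_k$, $I_h$ and $\Pi_h$. Hence, on any triangulation,

$$\|v-Q_kv\|_0\lesssim h^j\|v\|_j\quad(0\le j\le k+1\le r),\qquad \|v-I_hv\|_0\lesssim h^j\|v\|_j\quad(2\le j\le r+1). \tag{2.4}$$

### 2.2. Consequences of the exact sequence

We use the following facts from [5] and [7, Sections 2.2 and 3.1]. None of their proofs uses shape regularity.

- **(F1)** $b(\Pi_h\tau,v)=b(\tau,v)$ for $\tau\in\mathcal V$ and $v\in\mathcal P_h$. Also $b(\tau,I_hv)=b(\tau,v)$ for $\tau\in\mathcal V_h$ and $v\in\mathcal P$, and $b(\tau,v)=(\tau,\nabla^2v)$ if $v\in H_0^2(\Omega)$.
- **(F2)** For $g\in L^2(\Omega)$ the set
$$\mathcal V_h(g):=\{\tau\in\mathcal V_h: b(\tau,v)=(g,v)\ \ \forall v\in\mathcal P_h\}$$
is nonempty, and $\mathcal V_h(0)=\nabla^s\times\mathcal S_h$. This is the exactness of (1.1). In particular, (2.2) is uniquely solvable.
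- **(F3)** Every $\tau\in L^2(\Omega;\mathbb S)$ with $\operatorname{div}\operatorname{div}\tau=0$ equals $\nabla^s\times\phi$ for some $\phi\in H^1(\Omega;\mathbb R^2)$. The potential is unique modulo $\overline P_1=\{c+\lambda x: c\in\mathbb R^2,\lambda\in\mathbb R\}$. By Korn's inequality it can be chosen with $\|\phi\|_1\lesssim\|\tau\|_0$.

The second derivatives of a potential are given by

$$\partial_t^2\phi=(\partial_t\tau)\,t^\perp+(t^\perp\cdot\operatorname{div}\tau)\,t,\qquad \tau=\nabla^s\times\phi,\quad t\in\mathbb R^2. \tag{2.5}$$

Indeed, write $\operatorname{curl}\phi=\tau+\vartheta J$ with $Jt=t^\perp$. Then $\partial_t\phi=\tau t^\perp-\vartheta t$. Taking the divergence of $\operatorname{curl}\phi$ gives $\partial_t\vartheta=-t^\perp\cdot\operatorname{div}\tau$, and (2.5) follows.

Let $\mathcal H=\{\tau\in L^2(\Omega;\mathbb S):\operatorname{div}\operatorname{div}\tau\in L^2(\Omega)\}$ with the graph norm. We introduce two seminorms,

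$$d_h(\tau)=\min_{\tau_h\in\mathcal V_h(\operatorname{div}\operatorname{div}\tau)}\|\tau-\tau_h\|_0\quad(\tau\in\mathcal H),\qquad E_h(v)=\min_{v_h\in\mathcal L_h}\|v-v_h\|_1\quad(v\in H^1(\Omega)).$$

For vector fields, $E_h$ is applied componentwise.

**Lemma 2.1.** *We have $\|\sigma-\sigma_h\|_0\eqsim d_h(\sigma)$, and $d_h(\nabla^s\times\phi)\eqsim E_h(\phi)$ for $\phi\in H^1(\Omega;\mathbb R^2)$.*

*Proof.* By (F1),

$$a(\sigma,\tau)+b(\tau,I_hu)=0\qquad\forall\tau\in\mathcal V_h. \tag{2.6}$$

Hence $a(\sigma-\sigma_h,\tau)=0$ for $\tau\in\mathcal V_h(0)$. So $\sigma_h$ is the $a$-orthogonal projection of $\sigma$ onto the affine space $\mathcal V_h(-f)$, which gives the first claim. The second follows from (F2), (F3) and $\overline P_1\subset\mathcal S_h$. ∎

## 3. Source Transfer on Arbitrary Triangulations

In this section we construct elements of $\mathcal V_h(g)$ with bounds independent of the mesh. They are built from the Raviart–Thomas space

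$$\mathcal R_h=\{q\in H(\operatorname{div},\Omega):q|_K\in P_{r-1}^2+xP_{r-1}\}.$$

### 3.1. Raviart–Thomas fields

We first record a local fact (cf. [6]). If $g\in P_m(K)$ has mean zero, there is $q\in P_m^2+xP_m$ with

$$\operatorname{div}q=g,\qquad q\cdot n=0\ \text{ on }\partial K,\qquad \|A^{-1}q\|_{0,K}\le C_m\|g\|_{0,K}. \tag{3.1}$$

It is obtained by solving on $\hat K$ and applying (2.3).

The next lemma is an auxiliary tool. The versions in [1, 16] restrict the angles or the circumradii, so we give a proof. It combines the divergence structure of the Monge–Ampère operator with Wirtinger's inequality. The vertex condition (3.4) is the one behind Floater's mean value coordinates [8].

**Lemma 3.1.** *For every piecewise $P_{r-1}$ function $g$ there is $q\in\mathcal R_h$ with $\operatorname{div}q=g$ and $\|q\|_0\lesssim\|g\|_0$.*

*Proof.* By (3.1) it suffices to treat piecewise constant $g$ and $r=1$. Let $R=2\operatorname{diam}\Omega$, and let $D\supset\overline\Omega$ be a square inscribed in the circle $|x|=R$. Complete $\mathcal T_h$ to a triangulation of $D$ whose only new vertices are the four corners. Extend $g$ by a constant so that $\int_Dg=0$. Since $|D\setminus\Omega|\ge|\Omega|$, this increases its norm by a factor of at most $\sqrt2$.

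Let $q$ be any lowest order Raviart–Thomas field on $D$ with $\operatorname{div}q=g$ and $q\cdot n=0$ on $\partial D$. Put $\omega=\frac12(R^2-|x|^2)$. On each triangle $\nabla q=\frac g2I$, so

$$\int_Kq\otimes q:\nabla^2\omega=\int_{\partial K}\big(q_n^2\,\partial_n\omega+q_nq_s\,\partial_s\omega\big)-\frac32\int_Kg\,q\cdot\nabla\omega. \tag{3.2}$$

Here $s$ is the counterclockwise unit tangent, $q_n=q\cdot n$ and $q_s=q\cdot s$. Along each edge $q_n$ is constant and $\partial_sq_s=g/2$. Integrating by parts along the edges therefore gives

$$\int_{\partial K}q_nq_s\,\partial_s\omega=\sum_{z\in K}\omega(z)J_{K,z}-\frac12\int_K\big(g^2\omega+g\,q\cdot\nabla\omega\big).$$

The sum is over the vertices of $K$, and $J_{K,z}$ is the value of $q_nq_s$ at $z$ on the incoming edge minus its value on the outgoing edge.

Suppose the corner of $K$ at $z$ consists of the directions $(\cos\theta,\sin\theta)$ with $\theta_0\le\theta\le\theta_1$. For these $\theta$ set

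$$U_z(\theta)=q|_K(z)\cdot(-\sin\theta,\cos\theta)^T.$$

Then $U_z''=-U_z$, and $q_nq_s=U_zU_z'$ at $z$ on both edges. Hence $J_{K,z}=\int_{\theta_0}^{\theta_1}(U_z'^2-U_z^2)$. At an interior vertex, the normal continuity of $q$ makes $U_z$ a continuous $2\pi$-periodic function.

Now sum (3.2) over the triangles. The terms $q_n^2\partial_n\omega$ cancel or vanish, and $\omega=0$ at the corners of $D$. Since $\nabla\omega=-x$ and $\nabla^2\omega=-I$, we obtain

$$\int_D|q|^2+2\int_Dg\,x\cdot q+\sum_{z\text{ interior}}\omega(z)\int_0^{2\pi}(U_z'^2-U_z^2)=\frac12\int_Dg^2\omega. \tag{3.3}$$

Assume that

$$\int_0^{2\pi}U_z(\theta)\,d\theta=0\qquad\text{at every interior vertex }z. \tag{3.4}$$

By Wirtinger's inequality the sum in (3.3) is then nonnegative. Thus $\|q+gx\|_{0,D}^2\le\int_Dg^2(|x|^2+\omega/2)\le R^2\|g\|_{0,D}^2$, and

$$\|q\|_{0,D}\le2R\|g\|_{0,D}. \tag{3.5}$$

It remains to arrange (3.4). We may add to $q$ the curl of any continuous piecewise linear $\psi$ that vanishes on $\partial D$. Then (3.4) is a square linear system for $\psi$, and it is nonsingular by (3.5) with $g=0$. Restricting the resulting field to $\Omega$ finishes the proof. ∎

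Next we compare $\mathcal R_h$ with $\mathcal L_h$ without using an interpolation operator. The identity below is a form of the Koszul homotopy formula of [3]. For a vector field $p$, set $\widetilde E_h(p)=E_h(p)+E_h(x\times p)$. For a matrix field, sum this over the rows.

**Lemma 3.2.** *Let $p\in H^1(\Omega;\mathbb R^2)$ and let $g_h$ be piecewise $P_{r-1}$. There is $p_h\in\mathcal R_h$ with $\operatorname{div}p_h=g_h$ and*

$$\|p-p_h\|_0\lesssim\widetilde E_h(p)+\|g_h-Q\operatorname{div}p\|_0 .$$

*Proof.* Define

$$\Lambda p:=(r+1)p+\operatorname{curl}(x\times p)=\big(rp-(x\cdot\nabla)p\big)+x\operatorname{div}p.$$

Then $\|\Lambda p\|_0\lesssim\|p\|_1$ and $\operatorname{div}\Lambda p=(r+1)\operatorname{div}p$. By Euler's identity, $r-x\cdot\nabla$ maps $P_r$ into $P_{r-1}$. Hence $\Lambda\mathcal S_h\subset\mathcal R_h$.

Let $\phi_h\in\mathcal S_h$ and $\chi_h\in\mathcal L_h$ be the best $H^1$ approximations of $p$ and $x\times p$. The field

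$$\tilde p=\tfrac1{r+1}(\Lambda\phi_h-\operatorname{curl}\chi_h)\in\mathcal R_h$$

satisfies $\|p-\tilde p\|_0\lesssim\widetilde E_h(p)$ and $\operatorname{div}\tilde p=\operatorname{div}\phi_h$. Add to it the field given by Lemma 3.1 for the function

$$g_h-\operatorname{div}\phi_h=(g_h-Q\operatorname{div}p)+Q\operatorname{div}(p-\phi_h).\qquad∎$$

### 3.2. Construction of an equilibrated moment

Let $g\in L^2(\Omega)$. For each $K$, define $\hat\zeta\in\nabla P_r(\hat K)$ by $(\hat\zeta,\nabla\hat v)_{\hat K}=-(\hat g-Q\hat g,\hat v)_{\hat K}$ for all $\hat v\in P_r$. Put $\zeta|_K=A\hat\zeta$. Then

$$(\zeta,\nabla v)=-(g-Qg,v)\quad\forall v\in\mathcal P_h,\qquad \|\zeta\|_0\lesssim h\|g-Qg\|_0. \tag{3.6}$$

The coefficient $1/r$ in the next lemma is the key to the construction.

**Lemma 3.3.** *Let $q_h\in\mathcal R_h$, and let $N_h$ be a matrix field with rows in $\mathcal R_h$. Assume that*

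$$\operatorname{div}q_h=Qg,\qquad \operatorname{div}N_h=Q\Big[\big(1+\tfrac1r\big)q_h+\tfrac1r\,x\operatorname{div}q_h\Big]+\zeta. \tag{3.7}$$

*Set $T_h=N_h-\frac1r\,x\otimes q_h$ and $\tau_h=\Pi_h\operatorname{sym}T_h$. Then $\tau_h\in\mathcal V_h(g)$ and*

$$\|\tau_h-\operatorname{sym}T_h\|_0\lesssim h^2\|g-Q_{r-3}g\|_0. \tag{3.8}$$

*Proof.* Since $\operatorname{div}(x\otimes q)=q+x\operatorname{div}q$, the conditions (3.7) are equivalent to

$$\operatorname{div}q_h=Qg,\qquad Q\operatorname{div}T_h=Qq_h+\zeta. \tag{3.9}$$

The vector $T_hn$ is continuous across edges, so $\operatorname{sym}T_h\in\mathcal V$. Let $v\in\mathcal P_h$ and integrate by parts on each triangle. The edge terms $(s\cdot T_hn)\,\partial_sv$ cancel in the interior and vanish on $\partial\Omega$. With (F1), (3.9) and (3.6) we get

$$b(\tau_h,v)=b(\operatorname{sym}T_h,v)=-(\operatorname{div}T_h,\nabla v)=-(q_h+\zeta,\nabla v)=(g,v).$$

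For (3.8), pull back to $\hat K$ by (2.3). The conditions (3.9) keep their form. Moreover,

$$\hat N:=\hat T+\tfrac1r\hat x\otimes\hat q=A^{-1}\big(N_h-\tfrac1rx_0\otimes q_h\big)A^{-T}$$

again has Raviart–Thomas rows. Thus the triple $(Q_r\hat g,\hat q,\hat T)$ lies in a fixed finite dimensional space. We claim that $\operatorname{sym}\hat T\in P_{r-1}(\hat K;\mathbb S)$ for every triple in this space with $Q_r\hat g\in P_{r-3}$.

We drop the hats. For such a triple $\zeta=0$ and $\operatorname{div}q\in P_{r-3}$. Hence $q\in P_{r-1}^2$, and its homogeneous part $q^\circ$ of degree $r-1$ is divergence free. The part of $N$ of degree $r$ is $c\otimes x$, with a vector field $c$ homogeneous of degree $r-1$. So $T$ has degree at most $r$, with leading part $c\otimes x-\frac1rx\otimes q^\circ$.

Now (3.9) reads $\operatorname{div}T=q$. Comparing the terms of degree $r-1$ gives

$$(r+1)c-\tfrac1rq^\circ=q^\circ,\qquad\text{that is,}\qquad c=\tfrac1rq^\circ.$$

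The leading part of $T$ is therefore $\frac1r(q^\circ\otimes x-x\otimes q^\circ)$, which is skew-symmetric. This proves the claim.

By the claim, $(I-\Pi_{\hat K})\operatorname{sym}\hat T$ is a fixed linear function of $Q_r\hat g-Q_{r-3}\hat g$. Mapping back to $K$ costs a factor $|A|^2\lesssim h_K^2$, and (3.8) follows. ∎

### 3.3. Stability and approximation

Put $\operatorname{osc}_h(g)=h\|g-Q_{r-1}g\|_0+h^2\|g-Q_{r-3}g\|_0$.

**Theorem 3.4.** *The following statements hold on every triangulation.*

1. *For each $g\in L^2(\Omega)$ there is $\tau_h\in\mathcal V_h(g)$ with $\|\tau_h\|_0\lesssim\|g\|_0$.*
2. *Let $T$ be a matrix field such that $T$ and $q=\operatorname{div}T$ belong to $H^1(\Omega)$. Set $N=T+\frac1rx\otimes q$ and $g=\operatorname{div}q$. Then*
$$d_h(\operatorname{sym}T)\lesssim\widetilde E_h(q)+\widetilde E_h(N)+\operatorname{osc}_h(g). \tag{3.10}$$

*Proof.* For the first statement, solve the two equations (3.7) in turn by Lemma 3.1. This gives $\|q_h\|_0+\|N_h\|_0\lesssim\|g\|_0$, and Lemma 3.3 yields the bound.

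For the second, note that $\operatorname{div}\operatorname{div}\operatorname{sym}T=g$. Lemma 3.2 gives $q_h$ with $\operatorname{div}q_h=Qg$ and $\|q-q_h\|_0\lesssim\widetilde E_h(q)$. Also $\|g-Qg\|_0\lesssim E_h(q)$, because $\operatorname{div}\mathcal S_h$ consists of piecewise $P_{r-1}$ functions.

Since $\operatorname{div}N=(1+\frac1r)q+\frac1rxg$, the right side of the second equation in (3.7) differs from $Q\operatorname{div}N$ by

$$Q\Big[\big(1+\tfrac1r\big)(q_h-q)+\tfrac1rx(Qg-g)\Big]+\zeta.$$

The norm of this difference is $\lesssim\widetilde E_h(q)+\operatorname{osc}_h(g)$. Applying Lemma 3.2 to each row, we find a solution $N_h$ of (3.7) for which $\|N-N_h\|_0$ is bounded by the right side of (3.10). Finally

$$T-T_h=(N-N_h)-\tfrac1rx\otimes(q-q_h),$$

and Lemma 3.3 completes the proof. ∎

## 4. Convergence of the HHJ Mixed Method

### 4.1. Error estimates

**Theorem 4.1.** *On every triangulation,*

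$$\|\sigma_h\|_0+\|u_h\|_0\lesssim\|f\|_0,\qquad \|I_hu-u_h\|_0\lesssim\|\sigma-\sigma_h\|_0. \tag{4.1}$$

*Proof.* The moment $\sigma_h$ minimizes $a(\tau,\tau)$ over $\mathcal V_h(-f)$, so Theorem 3.4 bounds it. For $v\in\mathcal P_h$, the same theorem gives $\tau\in\mathcal V_h$ with $b(\tau,v)=\|v\|_0^2$ and $\|\tau\|_0\lesssim\|v\|_0$. Apply this to $v=u_h$ and to $v=I_hu-u_h$, and use (2.2) and (2.6). ∎

**Remark 4.2.** Let $r=1$, and let $K$ have vertices $(\pm\delta,0)$ and $(0,\epsilon)$. The off-diagonal entry of $\Pi_K(x_1I)$ is $(\delta^2+\epsilon^2)/(4\epsilon)$. So the source transfer of [7] is unbounded as $\epsilon\to0$.

Also, $\|f\|_0$ cannot be replaced by $\|f\|_{-1}$ in (4.1). For $v\in H_0^2(\Omega)$ we have $(f,I_hv)=-(\sigma_h,\nabla^2v)$, so such a bound would imply $\|I_hv\|_1\lesssim\|v\|_2$. But $\|\nabla I_hv\|_{0,K}^2=\delta^5/\epsilon$ if $v=x_1^2$ on $K$.

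To state the error estimate, we measure the quality of the Lagrange space by

$$\kappa_h=\sup_{0\ne v\in H^{r+1}(\Omega)}\frac{E_h(v)}{\|v\|_{r+1}}.$$

If $f\in H^k(\Omega)$ with $k\ge0$, the Newton potential of a compactly supported extension of $f$ gives a function $w$ with $-\Delta w=f$ and $\|w\|_{k+2}\lesssim\|f\|_k$. Since $\operatorname{div}\operatorname{div}(wI)=-f$, (F3) yields the decomposition (cf. [17])

$$\sigma=wI+\nabla^s\times\phi,\qquad\phi\in H^1(\Omega;\mathbb R^2). \tag{4.2}$$

**Theorem 4.3.** *Let $f\in H^r(\Omega)$, take (4.2) with $k=r$, and put $\delta_h=(\kappa_h+h^r)\|f\|_r$. On every triangulation,*

$$\|\sigma-\sigma_h\|_0+\delta_h\eqsim E_h(\phi)+\delta_h. \tag{4.3}$$

*If moreover $\sigma\in H^r(\Omega;\mathbb S)$, then*

$$\|\sigma-\sigma_h\|_0+\|I_hu-u_h\|_0\lesssim(\kappa_h+h^r)\big(\|\sigma\|_r+\|f\|_r\big). \tag{4.4}$$

*Proof.* Apply (3.10) with $T=wI$. Then $q=\nabla w$ and $N=wI+\frac1rx\otimes\nabla w$ are bounded in $H^{r+1}$ by $\|f\|_r$. By (2.4), $\operatorname{osc}_h(f)\lesssim h^r\|f\|_r$. Hence $d_h(wI)\lesssim\delta_h$. As $d_h$ is a seminorm,

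$$|d_h(\sigma)-d_h(\nabla^s\times\phi)|\lesssim\delta_h,$$

and (4.3) follows from Lemma 2.1.

If $\sigma\in H^r$, normalize $\phi$ as in (F3). Then (2.5) gives $\|\phi\|_{r+1}\lesssim\|\sigma\|_r+\|f\|_r$. Combining (4.3) with (4.1) proves (4.4). ∎

### 4.2. The convergence criterion

From now on $\{\mathcal T_h\}$ is a sequence of triangulations with $h\to0$. By Céa's lemma, the Lagrange method for $-\Delta v+v=g$ with natural boundary conditions converges for all data in $H^1(\Omega)'$ precisely when

$$E_h(v)\to0\qquad\text{for every }v\in H^1(\Omega). \tag{L}$$

**Theorem 4.4.**

1. *Assume* (L). *Then $\|\sigma-\sigma_h\|_0+\|u-u_h\|_0\to0$ for every $f\in L^2(\Omega)$ and every $\nu\in L^\infty(\Omega)$ with $0\le\nu\le\frac12$.*
2. *Let $\nu\in[0,\frac12]$ be constant, with $r\nu\ne1$ if $r$ is odd. If $\|\sigma-\sigma_h\|_0\to0$ for every polynomial load $f$, then* (L) *holds.*

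*Proof of part 1.* Take (4.2) with $k=0$. For $T=wI$, the fields $q$ and $N$ of Theorem 3.4 belong to $H^1$, so $d_h(wI)\to0$. Also $d_h(\nabla^s\times\phi)\lesssim E_h(\phi)\to0$. The claim follows from Lemma 2.1, (4.1) and (2.4). ∎

### 4.3. Necessity of the criterion

We now prove part 2. In this subsection, constants may also depend on the degrees of some auxiliary piecewise polynomials. These degrees are independent of $h$.

Consider functions $G(x,t)$ that are homogeneous polynomials of degree $r+1$ in $t\in\mathbb R^2$, with coefficients piecewise polynomial in $x$. An example is the elementwise derivative $\partial_t^{r+1}\psi$. Define

$$\|G\|_*^2=\sum_K\frac{h_K^2}{|K|^2}\int_K\max_{t\in K-K}|G(x,t)|^2\,dx .$$

Let $\mathcal G$ be the space of those $G$, with coefficients polynomial on all of $\Omega$, for which there are continuous piecewise polynomials $\psi^h$ of bounded degree such that

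$$\|\psi^h\|_1+\|G-\partial_t^{r+1}\psi^h\|_*\to0. \tag{4.5}$$

For symmetric tensors $\tau$ we introduce the vector valued operator of order $r$

$$\Gamma(\tau)=\partial_t^{r-1}\big[(\partial_t\tau)t^\perp+(t^\perp\cdot\operatorname{div}\tau)t\big].$$

It annihilates $P_{r-1}(K;\mathbb S)$, and $\Gamma(\nabla^s\times\phi)=\partial_t^{r+1}\phi$ by (2.5).

If $t=A\hat t$, then $A^Tt^\perp=(\det A)\hat t^\perp$. Under (2.3) we therefore have

$$p\cdot t^\perp=(\det A)\,\hat p\cdot\hat t^\perp,\qquad \Gamma(\rho)=(\det A)\,A\,\Gamma(\hat\rho).$$

For piecewise polynomials $p$ and $\rho$ of bounded degree, the equivalence of norms on $\hat K$ gives

$$\|\partial_t^r(p\cdot t^\perp)\|_*\lesssim h\|A^{-1}p\|_0,\qquad \|\Gamma(\rho)\|_*\lesssim h^2\|A^{-1}\rho A^{-T}\|_0, \tag{4.6}$$

where $A$ is taken elementwise.

**Lemma 4.5.** *If $v$ is a polynomial and $\partial_t^{r+1}v\in\mathcal G$, then $E_h(v)\to0$.*

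*Proof.* Take $\psi^h$ from (4.5) and put $y=v-\psi^h$. The Bramble–Hilbert lemma on $\hat K$, together with $|A^{-1}|\lesssim h_K/|K|$ and $1\lesssim h_K/|K|$, gives $\|y-I_hy\|_1\lesssim\|\partial_t^{r+1}y\|_*$. Hence

$$E_h(v)\le\|v-I_hy\|_1\le\|\psi^h\|_1+\|y-I_hy\|_1\to0.\qquad∎$$

**Lemma 4.6.** *If $G\in\mathcal G$, then $x_jG\in\mathcal G$ for $j=1,2$.*

*Proof.* Take $\psi=\psi^h$ from (4.5) and set

$$p=x_j\operatorname{curl}\psi-r\,\psi\operatorname{curl}x_j.$$

This field belongs to $H(\operatorname{div},\Omega)$. With $g=\operatorname{div}p$, we have $\|p\|_0+\|g\|_0\lesssim\|\psi\|_1$. On each triangle, the Leibniz rule gives

$$\partial_t^r(p\cdot t^\perp)=\partial_t^r\big(x_j\partial_t\psi-r\,t_j\psi\big)=x_j\partial_t^{r+1}\psi.$$

By Lemma 3.1 there is $p_h\in\mathcal R_h$ with $\operatorname{div}p_h=Qg$ and $\|p_h\|_0\lesssim\|g\|_0$. By (3.1) there is a piecewise polynomial $p_0$, with zero normal traces on all edges, such that $\operatorname{div}p_0=g-Qg$ and $\|A^{-1}p_0\|_0\lesssim\|g\|_0$. Since $\Omega$ is simply connected,

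$$p-p_h-p_0=\operatorname{curl}\tilde\psi$$

for a continuous piecewise polynomial $\tilde\psi$ of bounded degree and mean zero. It satisfies $\|\tilde\psi\|_1\lesssim\|\psi\|_1\to0$.

We have $\partial_t^r(p_h\cdot t^\perp)=0$, because $\partial_t(x\cdot t^\perp)=0$. Consequently

$$x_jG-\partial_t^{r+1}\tilde\psi=x_j(G-\partial_t^{r+1}\psi)+\partial_t^r(p_0\cdot t^\perp).$$

Both terms tend to zero in $\|\cdot\|_*$, by (4.5) and (4.6). ∎

**Lemma 4.7.** *If $\tau$ is a symmetric polynomial tensor field with $d_h(\tau)\to0$, then both components of $\Gamma(\tau)$ belong to $\mathcal G$.*

*Proof.* Let $g=\operatorname{div}\operatorname{div}\tau$, and choose $\tau_h\in\mathcal V_h(g)$ with $\|\tau-\tau_h\|_0\to0$. Fix $m\ge r$ with $\deg\tau\le m-1$. A superscript $m$ will mark the spaces with $m$ in place of $r$. The operator $I_h$ keeps its degree $r$.

On $\hat K$ choose $\hat\rho\in P_{m-1}(\hat K;\mathbb S)$, depending linearly on $\hat g$, such that

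$$M_n(\hat\rho)=0\ \text{ on }\partial\hat K,\qquad (\hat\rho,\nabla^2\hat v)_{\hat K}=(\hat g,\hat v-I_{\hat K}\hat v)_{\hat K}\quad\forall\hat v\in P_m.$$

This is possible because the right side vanishes on $P_1$, and the moments of $\hat\rho$ against $P_{m-2}(\hat K;\mathbb S)$ can be prescribed independently of $M_n(\hat\rho)$. Set $\rho|_K=A\hat\rho A^T$. Then $\rho\in\mathcal V_h^m$, and by (4.6),

$$\|\rho\|_0+\|\Gamma(\rho)\|_*\lesssim h^2\|g\|_0.$$

For $v\in\mathcal P_h^m$ we have

$$b(\tau,v)=(g,v),\qquad b(\tau_h,v)=b(\tau_h,I_hv)=(g,I_hv),\qquad b(\rho,v)=(g,v-I_hv).$$

So $\tau-\tau_h-\rho\in\mathcal V_h^m(0)$. By (F2) in degree $m$ and by (F3), it equals $\nabla^s\times\phi^h$ with $\phi^h\in\mathcal S_h^m$ and $\|\phi^h\|_1\to0$. Applying $\Gamma$ on each triangle gives $\Gamma(\tau)-\partial_t^{r+1}\phi^h=\Gamma(\rho)$. This proves (4.5) for both components. ∎

*Proof of Theorem 4.4, part 2.* Let $\beta$ be the product of nonzero affine functions vanishing on the sides of $\Omega$, and let $Z$ be its zero set. Write $\mathbb P$ for the space of all polynomials.

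*Step 1: commutators.* Each $u\in\beta^2\mathbb P$ lies in $H_0^2(\Omega)$ and solves (2.1) with the polynomial load $\Delta^2u$. By the hypothesis and Lemmas 2.1 and 4.7, both components of

$$\Gamma(\mathcal C^{-1}\nabla^2u)=S(\nabla,t)u$$

belong to $\mathcal G$. Here the symbol

$$S(\xi,t)=(\xi\cdot t)^r\big[(1-\nu)(\xi\cdot t^\perp)\xi+\nu|\xi|^2t^\perp\big]+|\xi|^2(\xi\cdot t)^{r-1}(\xi\cdot t^\perp)\,t$$

is homogeneous of degree $r+2$ in $\xi$.

The set $\beta^2\mathbb P$ is closed under multiplication by $x_j$, and

$$S(\nabla,t)(x_ju)-x_jS(\nabla,t)u=(\partial_{\xi_j}S)(\nabla,t)u.$$

By Lemma 4.6, the property just proved for $S$ passes to $\partial_{\xi_j}S$. After $r+2$ such steps, the components of $u\,\partial_\xi^\alpha S$ lie in $\mathcal G$ for all $|\alpha|=r+2$. Taylor's formula then gives

$$u(x)\,\big(c\cdot S(\xi,t)\big)\in\mathcal G\qquad\text{for all }u\in\beta^2\mathbb P\text{ and all fixed }c,\xi\in\mathbb R^2. \tag{4.7}$$

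*Step 2: the span of the symbol.* Let $t=(\cos\theta,\sin\theta)^T$, $\xi=(\cos\gamma,\sin\gamma)^T$ and $\varphi=\theta-\gamma$. Then

$$\xi\cdot S=2\cos^r\varphi\,\sin\varphi,\qquad \xi^\perp\cdot S=\nu\cos^{r+1}\varphi-\cos^{r-1}\varphi\,\sin^2\varphi.$$

On the unit circle, the homogeneous polynomials of degree $r+1$ are the trigonometric polynomials with the nonnegative frequencies among $r+1,r-1,\dots$. The translates of a trigonometric polynomial span all the frequencies that occur in it.

The first function is a nonzero multiple of $(\cos^{r+1}\varphi)'$, so it contains every positive frequency in the list. The frequency zero is needed only for odd $r$. In that case

$$\int_0^{2\pi}\xi^\perp\cdot S\,d\varphi=(r\nu-1)\int_0^{2\pi}\cos^{r-1}\varphi\,\sin^2\varphi\,d\varphi\ne0.$$

Thus (4.7) shows that $\mathcal G$ contains every $G$ with coefficients in $\beta^2\mathbb P$.

*Step 3: approximation away from $Z$.* If $v\in\beta^{r+3}\mathbb P$, the coefficients of $\partial_t^{r+1}v$ lie in $\beta^2\mathbb P$. Hence $E_h(v)\to0$ by Lemma 4.5. For $v\in C_0^\infty(\Omega\setminus Z)$, the function $v/\beta^{r+3}$ is smooth and can be approximated by polynomials in $C^1(\overline\Omega)$. Therefore

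$$E_h(v)\to0\qquad\forall v\in C_0^\infty(\Omega\setminus Z). \tag{4.8}$$

*Step 4: all of $H^1(\Omega)$.* Let $\mathcal Y=\{\tau\in\mathcal H:d_h(\tau)\to0\}$. By Theorem 3.4, $d_h(\tau)\lesssim\|\tau\|_{\mathcal H}$, so $\mathcal Y$ is a closed subspace. By (3.10) and (4.8), it contains $C_0^\infty(\Omega\setminus Z;\mathbb S)$. By the hypothesis and the density of polynomials, it also contains the solution $\sigma$ of (2.1) for every $f\in L^2(\Omega)$.

Suppose that a bounded functional on $\mathcal H$ vanishes on $\mathcal Y$. Write it as

$$\lambda(\tau)=(\tau,\eta)-(\operatorname{div}\operatorname{div}\tau,z),\qquad \eta\in L^2(\Omega;\mathbb S),\quad z\in L^2(\Omega).$$

Testing with $C_0^\infty(\Omega\setminus Z;\mathbb S)$ gives $\eta=\nabla^2z$ in $\Omega\setminus Z$.

Define $z_0\in H_0^2(\Omega)$ by $(\mathcal C^{-1}(\eta-\nabla^2z_0),\nabla^2v)=0$ for all $v\in H_0^2(\Omega)$. For every $f\in L^2(\Omega)$ and the corresponding moment $\sigma$,

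$$0=\lambda(\sigma)=(\sigma,\nabla^2z_0)+(f,z)=(f,z-z_0).$$

So $z=z_0\in H_0^2(\Omega)$. As $Z$ is a null set, $\eta=\nabla^2z$ almost everywhere, and thus $\lambda=0$.

By the Hahn–Banach theorem, $\mathcal Y=\mathcal H$. In particular $d_h(\nabla^s\times\phi)\to0$ for every $\phi\in H^1(\Omega;\mathbb R^2)$. By Lemma 2.1 this is (L). ∎

### 4.4. The Morley element and two examples

**Corollary 4.8.** *Let $\nu\in[0,\frac12]$ be constant and $h\to0$. The Morley solution $u_M$ of (2.1) converges in the broken $H^2$ seminorm for every $f\in L^2(\Omega)$ if and only if* (L) *holds with $r=1$.*

*Proof.* Let $\tilde u_M$ be the Morley solution with the load $(f,v)$ replaced by $(f,I_hv)$, where $I_h$ is linear interpolation at the vertices. By Arnold and Brezzi [2], the HHJ moment for $r=1$ is $\sigma_h=-\mathcal C^{-1}\nabla_h^2\tilde u_M$, with $\nabla_h^2$ the elementwise Hessian. This identity is algebraic and holds on any triangulation.

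The elementwise form of (2.4) gives $|(f,v-I_hv)|\lesssim h^2\|f\|_0\|\nabla_h^2v\|_0$ for Morley functions $v$. Hence $\|\nabla_h^2(u_M-\tilde u_M)\|_0\lesssim h^2\|f\|_0$, and Theorem 4.4 applies. ∎

**Example 4.9 (optimal order with unbounded circumradii).** The meshes here follow the idea of [9]. Let $\mathcal T_h$ be any conforming refinement of a triangulation $\mathcal T_H$ that satisfies the maximum angle condition. Then $\kappa_h\le\kappa_H\le CH^r$ by [13]. If $\sigma$ and $f$ belong to $H^r$, (4.4) gives $\|\sigma-\sigma_h\|_0=O(H^r)$, whatever the shapes of the new triangles.

For instance, split each triangle at an interior point very close to the midpoint of an edge. Then $h=H$ and the order is optimal, although the circumradii can be made to tend to infinity.

**Example 4.10 (one band destroys convergence).** This example uses the bands of [4, 18]. Let $\Omega=(-1,1)^2$. Triangulate the strip $(-1,1)\times(0,\epsilon)$ by a zigzag, with lower vertices at spacing $\delta$ and upper vertices above their midpoints and at the two ends. Mesh the rest of $\Omega$ with triangles of diameter $O(\delta)$.

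If $v\in\mathcal L_h$ and $\partial_2v=0$ in the strip, then $v$ is a single polynomial in $x_1$ there, because neighboring triangles share a nonvertical edge. Stretching the strip to unit height and using finite dimensionality, we get

$$\min_{p\in P_r}\|v(\cdot,0)-p\|_{L^2(-1,1)}\le C(\delta)\,\epsilon^{1/2}\|v\|_1\qquad\forall v\in\mathcal L_h.$$

Let $\delta\to0$ and choose $\epsilon\le\delta$ with $C(\delta)\epsilon^{1/2}\to0$. By the trace theorem, (L) fails for $x_1^{r+1}$.

Hence, for each $\nu$ allowed in part 2 of Theorem 4.4, there is a polynomial load for which $\sigma_h$ does not converge to $\sigma$. By Theorem 4.1 the discrete solutions nevertheless stay bounded.

## 5. Conclusion

We have analyzed the HHJ method for clamped plates on simply connected polygons with no condition on the angles of the mesh. The main results are:

1. As $h\to0$, the method converges for all $L^2$ loads whenever the Lagrange elements of the same degree approximate all of $H^1(\Omega)$. For loads in $H^r$, the moment error is equivalent to a Lagrange best approximation error, up to the data term in (4.3).
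2. For a constant Poisson ratio, other than $\nu=1/r$ with $r$ odd, this condition is also necessary. For every constant ratio in $[0,\frac12]$, the same criterion with $r=1$ decides the convergence of the Morley element.

We have not settled necessity for a fixed variable Poisson ratio, or for $\nu=1/r$ with odd $r\ge3$, where Step 2 of the proof loses the frequency zero. The results concern the discretization only, and we make no claim about the contraction number of the V-cycle of [7] on degenerate meshes.
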